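# Low-dimensional observers for smooth detectable nonlinear systems: a sharp worst-case trade-off between dimension and robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many states an observer needs to estimate the full state of a large, possibly unstable, nonlinear plant whose input is close to the output of a signal generator. The plant evolves in discrete or sampled time, and its dimension $n$ may be infinite. Together with the generator, it is assumed smooth and exponentially detectable on a bounded convex set containing its solutions. The estimation error must vanish asymptotically for the generator's inputs, be linear in the measurement noise, and be of order $\delta^{1-\epsilon}$ for an input mismatch of size $\delta$. If $D>1$ is a uniform bound on the Lyapunov dimension of the plant, a continuous observer with $\ln(1/\epsilon)/\ln\frac{D}{D-1}+O(1)$ states suffices, whatever $n$ is. In the worst case, no continuous observer with fewer than $n$ states improves on this by more than an additive constant. In particular, the linear mismatch gain known for stable linear plants can require $n$ states. Globally Lipschitz observers attain the same logarithmic order. The two-dimensional Navier–Stokes equations serve as an example.

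## I. Introduction

When a model has very many states, as a discretized partial differential equation (PDE) does, the size of the observer becomes a design constraint. Classical reduced-order observers [2] save only as many states as there are sensors. For linear plants, one may also reduce a full-order observer after designing it [3]. Shakib, Khalil and Postoyan [1] proposed to tie the observer dimension to a class of inputs instead. For a stable linear plant, they use moment matching [4] to build an observer with as many states as a chosen signal generator. Its estimate of the full state is asymptotically exact for the inputs that the generator produces. For other inputs, the error is bounded *linearly* by the distance to those inputs. They leave unstable and nonlinear plants open.

Existing nonlinear methods do not settle this case. Kazantzis–Kravaris/Luenberger observers filter the output and decode the filter state, but their dimension grows with that of the plant [5]; see [6] for recent noise estimates. Data assimilation schemes for dissipative PDEs need finitely many sensors, but run a copy of the PDE [7], [8]. An unperturbed attractor can be parametrized by linear projections [9] or by delayed measurements [10]. However, the bounds of [9] need order $1/\epsilon$ coordinates for a Hölder exponent $1-\epsilon$, and a bi-Lipschitz embedding may not exist at all [11]. Closest in spirit are assimilation in the unstable subspace [12] and the finding that, under model error, transient growth makes stable directions matter too [13]. These works do not determine the number of states needed for a given robustness.

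We determine this number for smooth, exponentially detectable, discrete-time systems with bounded solutions. Let $D>1$ be a uniform bound on the Lyapunov dimension of the plant. For an error of order $\delta^{1-\epsilon}$ under a mismatch of size $\delta$, the least worst-case dimension of a continuous observer is
$$
\min\Big\{n,\ \frac{\ln(1/\epsilon)}{\ln\frac{D}{D-1}}\Big\}+O(1),
$$
where the $O(1)$ term is independent of $n$ and $\epsilon$ (Corollary 7). The estimate of [1], which has $\epsilon=0$, therefore does not extend to this class with any reduction beyond an additive constant. Yet it can be approached exponentially fast: each additional state multiplies $\epsilon$ by $1-1/D$.

The observer is built in three steps. First, a filter of fixed dimension locates the state roughly. Second, a volume argument shows that the remaining uncertainty lies very close to a subspace of the above dimension. Third, a full-order observer is compressed onto this moving subspace. The results concern existence and memory. We make no claim about the cost of evaluating the observer maps.

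Section II states the problem and Section III collects the tools. Section IV contains the results, Section V treats the Navier–Stokes equations, and Section VI concludes. Two technical proofs are in the appendix.

**Notation:** We write $|\cdot|$ for Hilbert norms, $\|\cdot\|$ for operator norms and $\partial$ for derivatives. For a sequence, $\|v\|_k:=\max_{0\le i<k}|v_i|$, with $\|v\|_0=0$. We set $a_+:=\max\{a,0\}$, also for self-adjoint operators, and $\ln^+a:=(\ln a)_+$. The $j$-th exterior power of an operator $J$ is $\wedge^jJ$.

## II. Problem statement

We consider a signal generator driving a plant,
$$
\omega_{k+1}=f_g(\omega_k),\qquad z_{k+1}=f_p(\omega_k,z_k)+d_k,\qquad y_k=h(\omega_k,z_k)+v_k. \tag{1}
$$
Here $\omega_k\in\mathbb R^{n_\omega}$, and $z_k$ belongs to a real separable Hilbert space $\mathcal Z$ of dimension $n\le\infty$. The map $f_p$ describes the plant under the input produced by the generator. The term $d_k$ is the effect of the *mismatch* between that input and the true one. The vector $y_k\in\mathbb R^p$ collects the measurements of inputs and outputs, and $v_k$ is their error.

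Let $x=(\omega,z)\in\mathcal H:=\mathbb R^{n_\omega}\oplus\mathcal Z$ and $f=(f_g,f_p)$. Then $x_{k+1}=f(x_k)+d_k$, with $d_k$ in the subspace $\mathcal Z$.

**Standing Assumption 1 (SA1).** The maps $f$ and $h$ are $C^1$ on an open convex set $X\subset\mathcal H$. The sets $X$, $f(X)$ and $h(X)$ lie in balls of radius $R$ about the origin. Moreover, $\|\partial f\|,\|\partial h\|\le L$ with $L\ge2$, and $\partial f$ is $K$-Lipschitz. □

A solution is *admissible* if it stays in $X$.

**Standing Assumption 2 (SA2).** For all $x,x'\in X$,
$$
|f(x)-f(x')|\le\tfrac1{16}|x-x'|+|h(x)-h(x')|. \qquad\square
$$

**Remark 1.** SA2 is exponential detectability in normalized form. Suppose that any two unperturbed solutions satisfy $|x_k-x_k'|\le c\rho^k|x_0-x_0'|+c\sum_{i<k}|y_i-y_i'|$ with $\rho<1$. Then SA2 holds after grouping enough steps into one and scaling the stacked output. Stability of the plant is not required. □

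**Standing Assumption 3 (SA3).** There are $D>1$ and $\mu>0$ such that $\|\wedge^j\partial_zf_p(x)\|\le e^{\mu(D-j)}$ for all $x\in X$ and $j\ge1$. □

Thus the plant contracts volumes of every dimension above $D$, and $D$ bounds its Lyapunov dimension [14]. We show in Section III that SA1 and SA2 imply SA3 for some $D$, so SA3 only names a parameter. We set
$$
\gamma:=\frac{D}{D-1},\qquad \ell:=\log_2(16L).
$$

An *observer of dimension $\nu$* is a system
$$
\xi_{k+1}=g_k(\xi_k,y_k),\qquad \hat x_k=\pi_k(\xi_k),\qquad \xi_k\in\mathbb R^\nu, \tag{2}
$$
with a fixed $\xi_0$ and continuous maps $g_k,\pi_k$. Without continuity, a single real number could store the whole past.

**Definition 1.** Let $\epsilon\in[0,1)$. Observer (2) has *exponent* $1-\epsilon$ if there are $c>0$ and a sequence $\kappa_k\to0$ such that every admissible solution satisfies
$$
|x_k-\hat x_k|\le\kappa_k+c\|v\|_k+c\|d\|_k^{1-\epsilon}\quad\text{for all }k\ge0. \qquad\square
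$$

The estimate in [1] corresponds to exponent $1$. Our objective is to find the least $\nu$ for a given exponent.

## III. Preliminaries

We use four known facts.

- **(F1)** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (Kirszbraun) [15].
- **(F2)** A continuous map from the unit sphere of $\mathbb R^{\nu+1}$ to $\mathbb R^\nu$ takes equal values at some antipodal pair (Borsuk–Ulam). Its use for approximation lower bounds follows [16].
- **(F3)** The norm $\|\wedge^jJ\|$ is the supremum of the factors by which $J$ expands $j$-dimensional volumes. It equals the product of the $j$ largest singular values, defined by min–max [14, Ch. V].
- **(F4)** Let a compact set of nonzero vectors in a finite-dimensional space have upper box dimension less than $M$. Then almost every linear map into $\mathbb R^M$ vanishes nowhere on it [17].

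By SA2, $\partial f(x)$ has norm at most $1/16$ on $\ker\partial h(x)$, whose codimension is at most $p$. Hence (F3) gives
$$
\|\wedge^j\partial f(x)\|\le(16L)^p\,16^{-j}\qquad(j\ge1). \tag{3}
$$
In particular, SA3 holds with $\mu=\ln16$ and $D=p\ell/4$.

Also by SA2, the map $(x/16,h(x))\mapsto f(x)$ is $\sqrt2$-Lipschitz. By (F1), there is a Lipschitz map $\Phi:\mathcal H\times\mathbb R^p\to\mathcal H$ such that, for all $\hat x\in\mathcal H$ and along admissible solutions,
$$
|\Phi(\hat x,y_k)-x_{k+1}|\le\tfrac{\sqrt2}{16}|\hat x-x_k|+\sqrt2|v_k|+|d_k|. \tag{4}
$$
When $n<\infty$, the recursion $\hat x_{k+1}=\Phi(\hat x_k,y_k)$ is therefore an observer of dimension $n+n_\omega$ and exponent $1$.

## IV. Main results

Section IV-A describes the states that are consistent with a small filter. Section IV-B constructs the observers, and Section IV-C proves the matching lower bound. In the first two parts, $\epsilon\in(0,1/2]$ is fixed, and $C,C_0,C_1$ denote constants depending only on $p,L,K,R,D,\mu,\epsilon$.

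### A. A filter and the states consistent with it

Let $\varphi=(\sqrt5-1)/2$, $\lambda=e^{2\pi i\varphi}$ and $m=\lceil36p\ell\rceil+2$. We use a filter with state $\sigma=(\phi,\zeta)\in\mathbb C\times\mathbb R^{m-2}\cong\mathbb R^m$:
$$
\phi_{k+1}=\lambda\phi_k,\qquad \zeta_{k+1}=\tfrac12\big(\zeta_k+\Gamma(\phi_k)\bar y_k\big),\qquad \sigma_0=(1,0). \tag{5}
$$
Here $\bar y_k$ is the projection of $y_k$ onto the closed ball of radius $R$, and $\Gamma$ is a matrix-valued gain. Modulating a signal before filtering it is an idea from compressed sensing [18].

A *record of length* $t\ge0$ is a sequence $\mathbf x=(x^0,\dots,x^t)$ in $X$ whose defects $x^l-f(x^{l+1})$, $0\le l<t$, lie in $\mathcal Z$ and have norm at most $2^{-t}$. The superscript counts steps into the past. Dropping the oldest entries of a record leaves a record. For $|\phi|=1$, let
$$
Z(\phi,\mathbf x):=\sum_{l=1}^t2^{-l}\,\Gamma(\lambda^{-l}\phi)\,h(x^l).
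$$

**Lemma 1.** There is a gain $\Gamma$, bounded by $C$ and $C$-Lipschitz, such that for all $t\ge1$, all $|\phi|=1$ and all records $\mathbf x,\bar{\mathbf x}$ of length $t$,
$$
\max_{1\le l\le t}2^{-l}|h(x^l)-h(\bar x^l)|\le C\,2^{t/4}\big(|Z(\phi,\mathbf x)-Z(\phi,\bar{\mathbf x})|+2^{-t}\big). \qquad\square
$$

The proof is in Appendix A. We fix such a gain. The next lemma counts the directions in which past disturbances can have been amplified. It is the source of the constant $\gamma$.

**Lemma 2.** Let $D>1$ and $\mu>0$. Let $J_1,\dots,J_t$ be operators on a Hilbert space with $\|\wedge^jJ_l\|\le e^{\mu(D-j)}$ for all $j,l$. Set $U_0=I$ and $U_l=J_1\cdots J_l$. For every $a>0$, there is an orthogonal projection $P$ such that
$$
\operatorname{rank}P\le1+\frac{\ln^+(Dt/a)}{\ln\gamma},\qquad \|(I-P)U_l\|\le e^{\mu a}\quad(0\le l\le t). \qquad\square
$$

*Proof.* We choose vectors $w_1,w_2,\dots$ greedily. Given $w_1,\dots,w_{j-1}$, let $l_j\le t$ be the least index for which some unit vector $b_j$ puts $w_j:=U_{l_j}b_j$ at distance more than $e^{\mu a}$ from their span. We stop when there is no such index. The indices $l_j$ are nondecreasing, and
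$$
|w_1\wedge\dots\wedge w_j|>e^{\mu aj}.
$$

To bound this volume from above, build the wedge product starting from the oldest factor. The operator $J_l$ acts on exactly $\#\{i\le j:l_i\ge l\}$ vectors, and adjoining a unit vector does not increase the volume. Therefore
$$
|w_1\wedge\dots\wedge w_j|\le\prod_{l=1}^{l_j}e^{\mu(D-\#\{i\le j:\,l_i\ge l\})}=\exp\Big(\mu\Big(Dl_j-\sum_{i\le j}l_i\Big)\Big).
$$

Put $S_j:=\sum_{i\le j}(l_i+a)$. The two bounds give $S_j<Dl_j\le Dt$. Since $l_j\le S_j-S_{j-1}$, they also give $S_j>\gamma S_{j-1}$. As $S_1\ge a$, we obtain $a\gamma^{j-1}\le Dt$. So the process stops within the stated number of steps, and we let $P$ project onto the span of the chosen vectors. ∎

For $\sigma\in\mathbb R^m$ and $x\in X$, define the *discrepancy*
$$
\varrho(\sigma,x):=\inf\Big\{2^{-(1-\epsilon)t}+\big|\sigma-(\phi,Z(\phi,\mathbf x))\big|\Big\}.
$$
The infimum is over $t\ge0$, $|\phi|=1$ and records $\mathbf x$ of length $t$ with $x^0=x$. The discrepancy is finite and $1$-Lipschitz in $\sigma$. We set
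$$
X(\sigma,r):=\{x\in X:\varrho(\sigma,x)<r\},\qquad \mathcal B_k:=2^{-k/2}+\|v\|_k+\|d\|_k^{1-\epsilon},
$$
$$
N:=\Big\lfloor\frac{\ln(1/\epsilon)+\ln^+(6D\mu)}{\ln\gamma}+\frac{p\ell}{2}\ln(8p\ell)\Big\rfloor+3.
$$

**Proposition 3.** The following statements hold.

(i) Along every admissible solution, $\varrho(\sigma_k,x_k)\le C\mathcal B_k$.

(ii) For all $\sigma$ and $r>0$, the set $X(\sigma,r)$ lies within distance $C_0\min\{r,r^{1+\epsilon/2}\}$ of a linear subspace of dimension at most $N$. □

*Proof.* (i) Let $t$ be the largest integer in $[0,k]$ with $2^{-t}\ge\|d\|_k$, or $t=0$ if there is none. Then $\mathbf x=(x_k,\dots,x_{k-t})$ is a record, and $2^{-t}\le\max\{2^{-k},2\|d\|_k\}$. By (5), $|\zeta_k-Z(\phi_k,\mathbf x)|\le C(2^{-t}+\|v\|_k)$. Inserting this record in the definition of $\varrho$ proves (i).

(ii) For $r>1/2$, the zero subspace suffices. Otherwise, choose $t\ge1$ with $2^{-t-1}<r\le2^{-t}$. Every $x\in X(\sigma,r)$ is the entry $x^0$ of a record, of length greater than $t/(1-\epsilon)\ge(1+\epsilon)t$, that matches $\sigma$ to within $2^{-t}$ for some phase. Truncate this record to length $t$. Its defects are at most $2^{-(1+\epsilon)t}$, and it still matches $\sigma$ to within $C2^{-t}$.

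Fix one such record $\bar{\mathbf x}$. Let $\mathbf x$ be any other, and put $w^l:=x^l-\bar x^l$. The two phases differ by at most $C2^{-t}$, so Lemma 1 gives $|h(x^l)-h(\bar x^l)|\le C2^{l-3t/4}$ for $1\le l\le t$. Using SA2 and downward induction from $|w^t|\le2R$, we obtain
$$
|w^l|\le C\,2^{l-3t/4}\qquad(0\le l\le t).
$$

Let $J_l:=\partial f(\bar x^l)$ and $U_l:=J_1\cdots J_l$. Then $w^l=J_{l+1}w^{l+1}+b^l+q^l$ for $l<t$, where $b^l$ is the difference of the defects and $q^l$ is the Taylor remainder. With $q^t:=w^t$, we have
$$
w^0=\sum_{l<t}U_lb^l+\sum_{l\le t}U_lq^l,\qquad b^l\in\mathcal Z,\quad |b^l|\le2\cdot2^{-(1+\epsilon)t},\quad |q^l|\le C\,4^l\,2^{-3t/2}.
$$

The subspace $\mathcal Z$ is invariant under $J_l$, which acts on it as $\partial_zf_p(\bar x^l)$. Apply Lemma 2 to these restrictions, with $e^{\mu a}=2^{\epsilon t/4}$. The first sum is then within $2t\,2^{-(1+3\epsilon/4)t}$ of a subspace of dimension at most $1+\ln^+(6D\mu/\epsilon)/\ln\gamma$.

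By (3), $\|\wedge^j(4J_l)\|\le4^{p\ell/2-j}$. Apply Lemma 2 to the operators $4J_l$, with $p\ell/2$ in place of $D$, $\ln4$ in place of $\mu$, and $a=t/16$. The second sum is then within $C(t+1)2^{t/8-3t/2}$ of a subspace of dimension at most $1+\frac{p\ell}2\ln(8p\ell)$.

Both subspaces depend only on $\bar{\mathbf x}$, and both errors are at most $C2^{-(1+\epsilon/2)t}$. The span of these subspaces and $\bar x^0$ has the required properties. ∎

### B. The observer and its estimation error

**Theorem 4.** Under SA1–SA3, for every $\epsilon\in(0,1/2]$ there is a continuous time-invariant observer of dimension
$$
\nu=N+2m+2\le\frac{\ln(1/\epsilon)}{\ln\frac D{D-1}}+\nu_0,
$$
where $\nu_0$ depends only on $p,L,D,\mu$, such that every admissible solution satisfies
$$
|x_k-\hat x_k|\le C\big(2^{-k/2}+\|v\|_k+\|d\|_k^{1-\epsilon}\big)\qquad(k\ge0). \tag{6}
$$
Neither $\nu_0$ nor $C$ depends on $n$. □

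*Proof.* *Step 1: a continuous family of approximate projections.* Cover $\mathbb R^m\times(0,\infty)$ by the open sets
$$
\{(\sigma,s):s>s_a/2,\ s+|\sigma-\sigma_a|<2s_a\},
$$
indexed by points $a=(\sigma_a,s_a)$. On such a set, $X(\sigma,s)\subset X(\sigma_a,2s_a)$. Let $P_a$ project orthogonally onto the subspace that Proposition 3(ii) gives for $X(\sigma_a,2s_a)$.

Take a smooth, locally finite partition of unity $(\chi_a)$ subordinate to this cover, and put $S(\sigma,s):=\sum_a\chi_a(\sigma,s)P_a$. Then $0\le S\le I$ and $\operatorname{tr}S\le N$. Moreover, $|(I-S)x|\le4C_0s$ for $x\in X(\sigma,s)$.

Let $\tau:=(N+1)/(N+2)$ and $P:=(N+2)(S-\tau I)_+$. Then $0\le P\le I$ and $I-P\le(N+2)(I-S)$. Since these operators commute,
$$
|(I-P(\sigma,s))x|\le C_1s\quad\text{for }x\in X(\sigma,s),\qquad C_1:=4(N+2)C_0. \tag{7}
$$

*Step 2: coordinates.* Let $E(\sigma,s)$ be the span of the eigenvectors of $S(\sigma,s)$ with eigenvalue at least $\tau$. It contains the range of $P(\sigma,s)$. By the trace bound, at most $N$ eigenvalues of $S$ exceed $N/(N+1)$.

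Near any parameter value, $S$ acts in a fixed finite-dimensional space. Choose $\tau'\in(N/(N+1),\tau)$ that is not an eigenvalue at this parameter value. Nearby, the spectral subspace above $\tau'$ varies smoothly, has dimension at most $N$, and contains $E$. Hence the unit vectors of all the spaces $E(\sigma,s)$ are covered by countably many compact sets of unit vectors, each lying in a finite-dimensional space and having box dimension at most $m+N$.

Let $M:=N+m+1$. By (F4), the bounded linear maps $G:\mathcal H\to\mathbb R^M$ that vanish nowhere on one given such set form an open dense set. By Baire's theorem, some $G$ is injective on every $E(\sigma,s)$.

The operator $G^*G+(\tau I-S)_+$ is nonnegative and differs from $\tau I$ by an operator of finite rank. Its kernel is $\ker G\cap E=\{0\}$, so it is invertible. Thus
$$
\mathcal D(\sigma,s,\eta):=\big(G^*G+(\tau I-S(\sigma,s))_+\big)^{-1}G^*\eta
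$$
is continuous, and $\mathcal D(\sigma,s,Gw)=w$ for all $w\in E(\sigma,s)$.

*Step 3: choice of scale.* The observer does not know the size of the perturbations, so it selects $s$ online, much like a zooming quantizer [19]. For $\tilde x\in\mathcal H$, let
$$
s^*(\sigma,\tilde x):=\sup_{s>0}\ \min\Big\{s,\ \big(C_1^{-1}|(I-P(\sigma,s))\tilde x|-s\big)_+\Big\}.
$$
The expression under the supremum is continuous, is at most $s$, and vanishes for $s\ge|\tilde x|/C_1$. Hence $s^*$ is continuous.

Let $x\in X$. For $s>\varrho(\sigma,x)$, this expression is at most $|\tilde x-x|/C_1$, by (7). Therefore
$$
C_1s^*(\sigma,\tilde x)\le C_1\varrho(\sigma,x)+|\tilde x-x|. \tag{8}
$$
For $s>s^*$, the minimum must equal its second argument, which is then at most $s^*$. By continuity in $s$,
$$
|(I-P(\sigma,s))\tilde x|\le2C_1s\qquad\text{whenever }s\ge s^*\text{ and }s>0. \tag{9}
$$

*Step 4: the observer.* Its state is $(\sigma,\ln s,\eta)\in\mathbb R^{m+1+M}$, with $s_0=1$ and $\eta_0=0$. It consists of (5) and
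$$
\begin{aligned}
\hat x_k&=\mathcal D(\sigma_k,s_k,\eta_k),& \tilde x_{k+1}&=\Phi(\hat x_k,y_k),\\
s_{k+1}&=\max\{s_k/8,\ s^*(\sigma_{k+1},\tilde x_{k+1})\},\qquad& \eta_{k+1}&=G\,P(\sigma_{k+1},s_{k+1})\,\tilde x_{k+1}.
\end{aligned}
$$
The vectors $\hat x_k$ and $\tilde x_{k+1}$ are functions of the state and the measurement, and are not stored. By Step 2, $\hat x_{k+1}=P(\sigma_{k+1},s_{k+1})\tilde x_{k+1}$.

Put $V_k:=|x_k-\hat x_k|+C_1s_k$ and $\Delta:=|\tilde x_{k+1}-x_{k+1}|$. Inequalities (9) and (8) give
$$
V_{k+1}\le\Delta+3C_1s_{k+1}\le4\Delta+\tfrac38C_1s_k+3C_1\varrho(\sigma_{k+1},x_{k+1}).
$$
Now use (4), Proposition 3(i), $4\sqrt2/16\le3/8$ and $|d_k|\le2R$. We obtain $V_{k+1}\le\frac38V_k+C\mathcal B_{k+1}$. Since $V_0\le C$ and $3/8<2^{-1/2}$, this proves (6). ∎

Theorem 4 does not control the modulus of continuity of the observer maps. The next result, proved in Appendix B, shows that the logarithmic order does not rely on irregular maps.

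**Theorem 5.** Under SA1–SA3, for every $\epsilon\in(0,1/2]$, estimate (6) is achieved by a time-invariant observer whose maps $g$ and $\pi$ are globally $C$-Lipschitz. Its dimension is
$$
m+\tfrac12(m+1)^2(m+2)^2N=O(\ln(1/\epsilon)). \qquad\square
$$

### C. Optimality of the dimension

**Theorem 6.** Let $D>1$, $\mu\ge\ln16$ and $1\le n\le\infty$. There is a system (1) with $n_\omega=1$ and $p=2$ that satisfies SA1–SA3, with these $D,\mu$ and with $L,K,R$ independent of $n$, and has the following property. Every observer of dimension $\nu<n$ and exponent $1-\epsilon$ satisfies
$$
\epsilon>\frac1D\Big(1-\frac1D\Big)^{\nu}.
$$
This holds even if $g_k$ also receives $x_k$ and $d_k$ as arguments, and even if $\pi_k$ is discontinuous. □

*Proof.* *The system.* Let $\mathcal Z$ have orthonormal basis $e_1,e_2,\dots$. Let $\Sigma$ be the shift $\Sigma e_j=e_{j+1}$, with $\Sigma e_n=0$ if $n<\infty$. Put $\theta:=e^{-\mu}$ and $\Lambda:=e^{\mu(D-1)}$. Take a smooth $\beta:\mathbb R\to[0,1]$ that equals $0$ on $[1/2,1]$ and $1$ on $[-1,-1/2]$. Consider
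$$
\omega_{k+1}=4\omega_k^3-3\omega_k,\qquad z_{k+1}=A(\omega_k)z_k+u_ke_1,
$$
$$
A(\omega):=\theta\big((1-\beta(\omega))I+\beta(\omega)\Sigma\big)+(1-\beta(\omega))(\Lambda-\theta)\,e_1e_1^*,
$$
on $X=(-2,2)\times\{|z|<1\}$. The mismatch is $d_k=u_ke_1$.

We have $\|A\|\le\Lambda$, and $A$ is a rank-one perturbation of an operator of norm at most $\theta$. Hence $\|\wedge^jA\|\le\Lambda\theta^{j-1}$, which is SA3. Since $\theta\le1/16$, SA1 and SA2 hold with $h(x)=c_h(\omega,\langle z,e_1\rangle)$, for a large $c_h$ independent of $n$.

When $\beta=0$, the first coordinate of $z$ is multiplied by $\Lambda$ and the others by $\theta$. When $\beta=1$, all coordinates are shifted and multiplied by $\theta$. The generator maps each of $[1/2,1]$ and $[-1,-1/2]$ onto $[-1,1]$. Hence every binary sequence equals $(\beta(\omega_k))_{k\ge0}$ for some $\omega_0\in[-1,1]$.

*The inputs.* Let $q:=\nu+1\le n$ and take $T$ large. Set
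$$
l_0:=-1,\qquad l_j:=\lfloor T(\gamma^j-1)\rfloor\quad(1\le j\le q),\qquad \delta:=\frac1{2q}\Lambda^{-T(\gamma^q-1)}.
$$
For large $T$, the $l_j$ are strictly increasing. Fix $k>l_q$ and $z_0=0$. Choose $\omega_0$ so that $\beta(\omega_i)=1$ at the times $i=k-l_j-1$, $1\le j\le q$, and at all $i\ge k$, and $\beta(\omega_i)=0$ at all other times.

For a unit vector $a\in\mathbb R^q$, apply $u_{k-l_j-1}=\delta a_j$ for $1\le j\le q$, and $u_i=0$ otherwise. Then $\|d\|_k\le\delta$ and $|z_i|\le q\delta\Lambda^{l_q}\le1/2$ for all $i$, so the solution is admissible.

The $j$-th impulse is amplified by $\Lambda$ during $l_j-l_{j-1}-1$ steps. It then decays by $\theta$ during $l_{j-1}+1$ steps, of which $j-1$ are shifts. Thus
$$
z_k=\delta\sum_{j=1}^qa_j\,e^{\mu((D-1)l_j-Dl_{j-1}-D)}\,e_j .
$$
Because $(D-1)\gamma=D$, each exponent is at least $\mu(T-2D)$. Consequently,
$$
|z_k|\ge e^{\mu(T-2D)}\delta=c'\delta^{1-\epsilon_q},\qquad \epsilon_q:=\frac1{(D-1)(\gamma^q-1)},
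$$
where $c'>0$ is independent of $T$, $k$ and $a$.

*Conclusion.* Take $v=0$. The observer state $\xi_k\in\mathbb R^\nu$ depends continuously on $a$. By (F2), it is the same for some pair $\pm a$. The two plant states are opposite, so one of the two errors is at least $|z_k|$.

Definition 1 therefore gives $c'\delta^{1-\epsilon_q}\le\kappa_k+c\delta^{1-\epsilon}$. Letting $k\to\infty$ and then $T\to\infty$ yields
$$
\epsilon\ge\epsilon_q>\frac{1}{(D-1)\gamma^{\nu+1}}=\frac1D\gamma^{-\nu}. \qquad\blacksquare
$$

**Corollary 7.** Fix $D>1$, $\mu\ge\ln16$, $n_\omega\ge1$, $p\ge2$ and sufficiently large $L,K,R$. Let $\nu^*(\epsilon,n)$ be the least $\nu$ such that every system satisfying SA1–SA3 with these constants and $\dim\mathcal Z=n$ has an observer of dimension at most $\nu$ and exponent $1-\epsilon$. Then, uniformly in $\epsilon\in(0,1/2]$ and $1\le n\le\infty$,
$$
\nu^*(\epsilon,n)=\min\Big\{n,\ \frac{\ln(1/\epsilon)}{\ln\frac D{D-1}}\Big\}+O(1).
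$$
Moreover, $n\le\nu^*(0,n)\le n+n_\omega$. □

*Proof.* The upper bounds follow from Theorem 4 and from the full-order observer (4). The lower bounds follow from Theorem 6, after padding its generator and output with zero components. ∎

**Remark 2.** The nonlinear generator in Theorem 6 is needed only to match the constant $D$. One may instead regard $\omega$ as part of the plant and take the nominal input to be zero. The system still satisfies SA1 and SA2, and the inequality in Theorem 6 is unchanged. So the linear gain of [1] can require essentially full order even for the simplest class of inputs. □

## V. Example

Consider the incompressible Navier–Stokes equations on the two-dimensional torus, with zero mean and any positive viscosity:
$$
\dot z+\mathcal Az=\mathcal N(z)+Bu,\qquad \dot\omega=S_g\omega,\qquad u=L_g\omega+\tilde u .
$$
Here $\mathcal A$ is the Stokes operator multiplied by the viscosity, $\mathcal N$ is the convection term, and $B$ is a square-integrable, divergence-free force profile with zero mean. We assume that $(S_g,L_g)$ is observable, that $e^{S_gt}$ is bounded, and that $|\tilde u|\le1$. Let $\mathcal Z$ be the domain of $\mathcal A^{3/4}$. Fix a bounded set of initial conditions and a sampling period $T_s$.

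The following facts are standard [14], [20]. All these solutions remain in a ball $X$. On $X$, the time-$T_s$ map $f$ for $\tilde u=0$ is $C^2$ with bounded derivatives, and $f_p$ is Lipschitz into the domain of $\mathcal A^{7/8}$. The effect of $\tilde u$ over one period is bounded by a constant times $\sup|\tilde u|$.

Let $\Pi_q$ project onto the first $q$ Stokes modes. By the gain in regularity, $(I-\Pi_q)f_p$ is $\frac1{16}$-Lipschitz on $X$ for large $q$. Then SA1 and SA2 hold with $h(x)=(f_g(\omega),\Pi_qf_p(x))$, and SA3 follows from (3).

This output is measurable. Its second part consists of $q$ Fourier coefficients at the end of the period. By observability, its first part is a linear function of finitely many samples of $L_g\omega$, for which we use samples of $u$. The resulting error $v_k$ is bounded by a constant times the sensor noise plus $\sup|\tilde u|$. Theorem 5 now gives the following.

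**Corollary 8.** In this setting, for $q$ large enough and every $\epsilon\in(0,1/2]$, there is a globally Lipschitz sampled-data observer with $O(\ln(1/\epsilon))$ states such that, under sensor noise bounded by $\bar v$,
$$
|z(kT_s)-\hat z_k|\le C\big(2^{-k/2}+\bar v+(\sup|\tilde u|)^{1-\epsilon}\big). \qquad\square
$$

No spectral gap or inertial manifold is assumed. Theorem 6 is a worst-case statement, and we do not claim that this particular equation needs that many states.

## VI. Conclusions

For smooth, exponentially detectable systems with bounded solutions, we have found the worst-case dimension of a continuous observer as a function of its robustness to input mismatch, up to an additive constant. A linear gain can rule out dimension reduction. The exponent $1-\epsilon$ costs about $D\ln(1/\epsilon)$ states when $D$ is large, however large the plant is, and the gain from measurement noise remains linear.

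It remains open whether Lipschitz observers attain the same leading constant, whether the law holds for observers given by ordinary differential equations, and when the observer maps can be evaluated cheaply.

## Appendix

### A. Proof of Lemma 1

We combine the covering argument used for exponential attractors [21] with a random choice of the gain, in the manner of [9].

*Counting records.* Put $R':=2R+4$. We split the records of length $t$ into at most $2^{2p\ell t}$ classes, such that $|x^l-\bar x^l|\le R'2^{l-t}$ for all $l$ within each class.

This bound holds at $l=t$ with a single class. Suppose that it holds at depth $l+1$. Within a class, the values $h(x^{l+1})$ form a subset of $\mathbb R^p$ of diameter at most $2LR'2^{l-t}$. Split this set into at most $(1+32L)^p\le2^{2p\ell}$ pieces of diameter at most $R'2^{l-t}/4$. Within each resulting class, SA2 gives
$$
|x^l-\bar x^l|\le\big(\tfrac18R'+\tfrac14R'+2\big)2^{l-t}\le R'2^{l-t}.
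$$

*A random gain.* Identify the unit circle with $\mathbb R/\mathbb Z$. For $j\ge1$, let $\chi_{ji}$, $0\le i<2^j$, be the piecewise linear hat functions with nodes $i2^{-j}$. Set
$$
\Gamma:=\sum_{j\ge1}4^{-j}\sum_i\chi_{ji}G_{ji},
$$
where the $(m-2)\times p$ matrices $G_{ji}$ have independent entries, uniform on $[-1,1]$. Every realization is bounded by $C$ and $C$-Lipschitz. It extends to $\mathbb C$ with the same properties.

Fix a phase and two records of length $t$. Let $\Delta$ be the left-hand side in Lemma 1, attained at the index $l^*$. Since $\operatorname{dist}(l\varphi,\mathbb Z)\ge1/(3l)$ for $l\ge1$, the points $\lambda^{-l}\phi$, $1\le l\le t$, are $1/(3t)$-separated. So some hat function with $2^j\le12t$ is at least $1/2$ at the point with index $l^*$ and vanishes at the others.

Condition on all matrices except the corresponding $G_{ji}$. The coordinates of $Z(\phi,\mathbf x)-Z(\phi,\bar{\mathbf x})$ are then independent, with densities at most $Ct^2/\Delta$. Hence, for $\alpha>0$,
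$$
\mathbb P\big(|Z(\phi,\mathbf x)-Z(\phi,\bar{\mathbf x})|<\alpha2^{-t/8}\Delta\big)\le(C\alpha t^22^{-t/8})^{m-2}.
$$

For each $t$, choose one record from every class and $2^t$ equally spaced phases. This gives at most $2^{(4p\ell+1)t}$ triples. Since $(m-2)/8\ge4p\ell+2$, the probability that any of these events occurs, for any $t$, is at most $\sum_t2^{-t}(C\alpha t^2)^{m-2}$. This is less than one for small $\alpha$. Fix a realization for which none occurs.

Replacing arbitrary records and phases by the chosen ones changes $Z$ by at most $Ct2^{-t}$, and $\Delta$ by at most $C2^{-t}$. The lemma follows. ∎

### B. Proof of Theorem 5

We construct an encoder $\mathcal E:\mathbb R^m\times\mathcal H\to\mathbb R^M$ and a decoder $\mathcal D:\mathbb R^m\times\mathbb R^M\to\mathcal H$, both $C$-Lipschitz, such that
$$
|\mathcal D(\sigma,\mathcal E(\sigma,\tilde x))-x|\le2|\tilde x-x|+C\varrho(\sigma,x)\qquad(x\in X,\ \tilde x\in\mathcal H). \tag{10}
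$$
Here $M:=(m+1)(m+2)N_1$ and $N_1:=\binom{m+2}2N$. The construction adds mutually orthogonal corrections on successive scales, an idea borrowed from Nash's $C^1$ embedding theorem [22].

Let $\alpha:=\epsilon/2\le1/4$. For a small $\tau>0$ and a large $B$, chosen below, put
$$
r_j:=\tau^j,\qquad b_j:=Br_j^{1+\alpha},\qquad \Omega_j:=\{(\sigma,x):\varrho(\sigma,x)<2r_j\}\qquad(j\ge-1).
$$
For a function $u$ of $\sigma$, write $[u]_r:=\max_{0\le i\le3}r^i\|\partial^iu\|$, evaluated pointwise. The constants $c_m\ge1$ and $c_*$ depend only on $m$.

*Step 1: isometries.* We construct Hilbert spaces $\mathcal H_j$ and linear isometries
$$
A_j(\sigma)=(F_j(\sigma),Q_j(\sigma)):\mathcal H\to\mathbb R^M\oplus\mathcal H_j,
$$
smooth in $\sigma$, such that $[A_j]_{r_j}\le1$ everywhere and
$$
[Q_jx]_{r_{j-1}}\le b_j,\qquad \|\partial^3F_jx\|\le2c_*b_{j-1}r_{j-1}^{-3}\qquad\text{on }\Omega_{j-1}, \tag{11}
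$$
$$
[F_{j+1}x-F_jx]_{r_j}\le c_*b_j\qquad\text{on }\Omega_j. \tag{12}
$$
We start with $F_0=0$, $Q_0=I$ and $B\ge R$.

Take the $m+1$ cubic grids shifted along the diagonal by multiples of $1/(m+1)$, shrink their cubes slightly, and rescale. For each $r$, this gives a cover of $\mathbb R^m$ by open cubes of diameter at most $r$, in $m+1$ colors. Cubes of one color are at least $\kappa r$ apart, where $\kappa=\kappa(m)\in(0,1)$. There are smooth functions supported in the cubes, whose squares sum to one, with $[\,\cdot\,]_r\le c_m$.

Given $A_j$, take such a cover by *coarse* cubes $a$ at scale $r_j$, with functions $\chi_a$. Take another by *fine* cubes $a'$ at scale $\kappa r_j/2$, with functions $\psi_{a'}$. Each fine cube meets at most $m+1$ coarse cubes.

For a coarse cube with center $\sigma_a$, let $W_a$ be the subspace given by Proposition 3(ii) for $X(\sigma_a,3r_j)$. Let $P_a$ project orthogonally onto the span of the images of $W_a$ under the partial derivatives of $F_j$ at $\sigma_a$ of order at most two. Define $P_{a'}$ in the same way for fine cubes, using $Q_j$. All these projections have rank at most $N_1$.

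Split $\mathbb R^M$ into one block of dimension $(m+2)N_1$ per color. Let $U_{a'}$ map the range of $P_{a'}$ isometrically into the block of the color of $a'$. By counting dimensions, we can make its image orthogonal to the range of $P_a$ for every coarse cube $a$ that meets $a'$. With $S:=\sum_a\chi_a^2P_a$, define
$$
\begin{aligned}
F_{j+1}&:=SF_j+\sum_{a'}\psi_{a'}U_{a'}P_{a'}Q_j,\\
Q_{j+1}&:=\Big(\big(\chi_a(I-P_a)F_j\big)_a,\ \big(\chi_a(P_a-S)F_j\big)_a,\ \big(\psi_{a'}(I-P_{a'})Q_j\big)_{a'}\Big).
\end{aligned}
$$

At each $\sigma$, the terms of $F_{j+1}x$ are mutually orthogonal. Also, for $w\in\mathbb R^M$,
$$
|w|^2=|Sw|^2+\sum_a\chi_a^2|(I-P_a)w|^2+\sum_a\chi_a^2|(P_a-S)w|^2.
$$
Hence $A_{j+1}$ is an isometry. Leibniz's rule gives $[A_{j+1}]_{r_j}\le c_m$, so $[A_{j+1}]_{r_{j+1}}\le1$ for small $\tau$.

Let $(\sigma,x)\in\Omega_j$ with $\sigma\in a$. On the segment from $\sigma_a$ to $\sigma$ we have $\varrho(\cdot,x)<3r_j\le2r_{j-1}$. In particular, $x$ is within $C_0(3r_j)^{1+\alpha}$ of $W_a$. At $\sigma_a$, the derivatives of $(I-P_a)F_jx$ of order $i\le2$ are therefore at most $C_0(3r_j)^{1+\alpha}r_j^{-i}$. Along the segment, (11) bounds the third derivative. Taylor's formula gives
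$$
[(I-P_a)F_jx]_{r_j}\le c_m\big(C_0r_j^{1+\alpha}+(2c_*+1)\tau^3b_{j-1}\big)\le\delta_*b_{j+1},
$$
where $\delta_*:=c_m\big(C_0B^{-1}\tau^{-2}+(2c_*+1)\tau^{1/2}\big)$. The same bound holds for $(I-P_{a'})Q_jx$ on fine cubes.

Since $I-S=\sum_a\chi_a^2(I-P_a)$ and $P_a-S=(I-S)-(I-P_a)$, we obtain on $\Omega_j$
$$
[Q_{j+1}x]_{r_j}\le c_m\delta_*b_{j+1},\qquad [F_{j+1}x-F_jx]_{r_j}\le c_m(\delta_*b_{j+1}+b_j).
$$
Choose $c_*=2c_m$, then $\tau$ small, then $B$ large, so that $c_m\delta_*\le1$. This proves (12) and the first bound in (11) for $j+1$. The second bound follows from (12), because $b_{j-1}r_{j-1}^{-3}=\tau^{2-\alpha}b_jr_j^{-3}\le\frac12b_jr_j^{-3}$.

*Step 2: an almost isometric code.* Set $F(\sigma,x):=F_j(\sigma)x$, where $j\ge0$ is the largest index with $(\sigma,x)\in\Omega_{j-1}$. We take the limit in $j$ if $\varrho(\sigma,x)=0$, and set $F=0$ if there is no such index. Summing (12) and using (11), we find that on $\Omega_{j-1}$
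$$
|A_j(\sigma)x-(F(\sigma,x),0)|\le Cr_j,\qquad \|\partial(A_jx)\|\le C. \tag{13}
$$
The second bound uses $\sum_ib_i/r_i<\infty$.

For two points $(\sigma,x)$ and $(\sigma',x')$, denote the values of $F$ and $\varrho$ by $F,F'$ and $\varrho,\varrho'$. Put $\Delta:=|\sigma-\sigma'|+\varrho+\varrho'$. We claim that
$$
\big|\,|F-F'|-|x-x'|\,\big|\le C\Delta. \tag{14}
$$
For $\Delta\ge1$, this holds because $|F|,|x|\le R$. For $0<\Delta<1$, choose $j$ with $r_j\le\Delta<r_{j-1}$. Both points lie in $\Omega_{j-1}$, as does the segment from $(\sigma,x')$ to $(\sigma',x')$. Then (14) follows from (13) and $|A_j(\sigma)(x-x')|=|x-x'|$. For $\Delta=0$, let $j\to\infty$.

*Step 3: extension.* Let $\mathbf e_{\sigma,x}$ be an orthonormal family in an auxiliary Hilbert space, indexed by $\mathbb R^m\times X$. By (14), for a large $C$ the two maps
$$
\big(\sqrt2\,x,\ C\sigma,\ C\varrho\,\mathbf e_{\sigma,x}\big)\mapsto F,\qquad \big(\sqrt2\,F,\ C\sigma,\ C\varrho\,\mathbf e_{\sigma,x}\big)\mapsto x
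$$
are well defined and $1$-Lipschitz. Extend them by (F1) and set the last argument to zero.

This defines $\mathcal E$ and $\mathcal D$. They are $C$-Lipschitz in $\sigma$ and $\sqrt2$-Lipschitz in their second arguments. They satisfy $|\mathcal E(\sigma,x)-F|\le C\varrho$ and $|\mathcal D(\sigma,F)-x|\le C\varrho$, which gives (10).

*Step 4: the observer.* Together with (5), take $\eta_0=0$ and
$$
\hat x_k=\mathcal D(\sigma_k,\eta_k),\qquad \eta_{k+1}=\mathcal E\big(\sigma_{k+1},\Phi(\hat x_k,y_k)\big).
$$
All maps are globally $C$-Lipschitz, and the dimension is $m+M$. Since $\varrho(\sigma_0,x_0)\le1$ and $|F|\le R$, we have $|\hat x_0|\le C$. By (10), (4) and Proposition 3(i),
$$
|x_{k+1}-\hat x_{k+1}|\le\tfrac{\sqrt2}8|x_k-\hat x_k|+C\mathcal B_{k+1},
$$
and (6) follows. ∎
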